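# Finiteness of Perfect Codes of Large Radius for Symmetric Errors of Fixed Magnitude $s\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect code correcting $e$ symmetric errors of magnitude at most $s$ is a tiling of $\mathbb Z^n$ by the ball $\mathcal B(n,e,s,s)$. The Elias-type bounds of Guan and Wei limit the radius in terms of the length, so for each fixed radius they leave all large lengths open. We bound the length. Let $e_0(s)$ be $60$ for even $s$, $200$ for odd $s\ne5$, and $2000$ for $s=5$. For $s\ge2$ and $e\ge e_0(s)$, we prove that a tiling can exist only if $n\le C_es$, where $C_e$ depends only on $e$. For each fixed $s\ge2$, we then prove that only finitely many pairs $(n,e)$ with $e_0(s)\le e<n$ admit a tiling. Neither linearity nor periodicity is assumed. The main step compares a tiling with its dilate by $2$ and finds a negative probability on the zeros of a Hermite polynomial.

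## I. Introduction

Multilevel flash memories store integer vectors, and their typical errors move a few entries by a small amount [1]. In the symmetric form of this model, the possible errors make up the ball
$$\mathcal B(n,e,s,s)=\{\mathbf v\in\mathbb Z^n:\ |v_i|\le s\text{ for all }i,\ \operatorname{wt}(\mathbf v)\le e\},$$
where $\operatorname{wt}$ is the Hamming weight. A code $\mathcal C\subseteq\mathbb Z^n$ is *perfect* if the balls centered at its codewords partition $\mathbb Z^n$. For $e=n$ the ball is a cube, so the question is which parameters with $e<n$ occur.

Tilings with $e=1$ are the classical tilings by crosses [2]. A perfect code in the Hamming metric over $2s+1$ symbols lifts to a tiling; see [3]. This gives infinitely many lengths with $e=1$ when $2s+1$ is a prime power, and it gives the example $(n,e,s)=(11,2,1)$.

For more errors, much of the literature concerns lattices. Zhang, Lian and Ge [4] classified the lattice tilings by $\mathcal B(n,2,1,1)$, and Xiao [5] excluded lattice tilings in many congruence classes of dimensions. For arbitrary tilings with $s\ge2$ and $n\ge3$, Wei and Schwartz [3] excluded $(4n-2)/5\le e<n$. The closest earlier result, and our starting point, is due to Guan and Wei.

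**Theorem I.1 ([6]).** *Suppose that $e<n$ and that $\mathcal B(n,e,s,s)$ tiles $\mathbb Z^n$.*

1. *If $s\ge3$ and $n\ge1348$, then $e<\sqrt{12.36\,n}$.*
2. *If $s=2$ and $n\ge1201$, then either $e>11n/15$ or $e<\sqrt{8.80\,n\log_2n}$.*

For fixed $e$ and $s$, these conditions hold once $n$ is large. They therefore allow infinite families of perfect codes of every radius. We rule out such families above an absolute threshold. For $s\ge2$, put
$$e_0(s)=\begin{cases}60&\text{if }s\text{ is even},\\ 200&\text{if }s\text{ is odd and }s\ne5,\\ 2000&\text{if }s=5.\end{cases}$$

**Theorem I.2.** *For every $e$ there is a constant $C_e$ with the following property. If $s\ge2$, $e\ge e_0(s)$, and $\mathcal B(n,e,s,s)$ tiles $\mathbb Z^n$, then $n\le C_es$.*

**Theorem I.3.** *For each $s\ge2$, there are only finitely many pairs $(n,e)$ with $e_0(s)\le e<n$ such that $\mathcal B(n,e,s,s)$ tiles $\mathbb Z^n$.*

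Thus, for fixed $s\ge2$ and all sufficiently large $n$, the bounds of Theorem I.1 can be replaced by $e<2000$, and by $e<60$ when $s$ is even. Both theorems concern arbitrary tilings. We do not compute $C_e$ or the largest exceptional length.

Several ingredients come from earlier work.

- The dilation theorem is due to Tijdeman [7]; we use the version of Horak and Kim [8].
- Our spectral measure is the analogue of Delsarte's dual distance distribution [9].
- Bannai [10] and Best [11] used Hermite polynomials to approximate Lloyd's polynomial in the Hamming metric. Lloyd's integrality condition is not available here, and we use positivity of a bivariate expansion of Lancaster's type [12] instead.
- Chen, Huang and Luo [13] used invariant averaging, dilation, and moments of a boundary count modulo $e+1$ in their proof of the Golomb–Welch conjecture. The congruence in Section IV is an analogue of theirs.

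## II. Preliminary

We write $[a,b]$ for an integer interval, $[a,b]^*=[a,b]\setminus\{0\}$, and $\mathbf e_i$ for the $i$-th unit vector. Put
$$q=2s+1,\qquad V=\mathcal B(n,e,s,s),\qquad S_j=\{\mathbf v\in[-s,s]^n:\operatorname{wt}(\mathbf v)=j\}.$$
A codeword $\mathbf c$ *covers* the points of $\mathbf c+V$. From now on, $s\ge2$ and $3\le e<n$.

**Definition II.1 ([6]).** If every entry of $\mathbf x-\mathbf y$ lies in $[-2s,2s]$, then $d_s(\mathbf x,\mathbf y)$ is the number of its nonzero entries, with those of magnitude greater than $s$ counted twice. Otherwise $d_s(\mathbf x,\mathbf y)=2n+1$.

We use three known results.

**Proposition II.2 ([6]).** *The balls $\mathbf x+V$ and $\mathbf y+V$ are disjoint if and only if $d_s(\mathbf x,\mathbf y)\ge2e+1$.*

**Theorem II.3 ([7], [8, Corollary 25]).** *If $V$ tiles $\mathbb Z^n$ by $\mathcal C$ and $k$ is coprime to $|V|$, then $kV=\{k\mathbf v:\mathbf v\in V\}$ also tiles $\mathbb Z^n$ by $\mathcal C$.*

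**Theorem II.4 ([11], [14]; see [15] for the full history).** *For $3\le e<n$, there is no perfect $e$-error-correcting code of length $n$ in the Hamming metric over an alphabet of size at least $3$.*

Since $|V|\equiv1\pmod{2s}$, Theorem II.3 applies to every $k$ whose prime factors divide $2s$. We call such $k$ *admissible*. For admissible $k$, the set $\mathcal C/k=\{\mathbf v:k\mathbf v\in\mathcal C\}$ is again a perfect code.

**Lemma II.5.** *For every $\mathbf y\in\mathbb Z^n$, a perfect code has at most $2^e$ codewords $\mathbf c$ with $d_s(\mathbf c,\mathbf y)\le e$.*

*Proof.* Take $\mathbf y=\mathbf 0$. If two such codewords have opposite signs in no coordinate, then their distance is at most $2e$, so they are equal. Hence a random vector in $\{\pm1\}^n$ matches the signs of all nonzero entries of at most one of them. It matches each of them with probability at least $2^{-e}$. ∎

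In particular, for fixed $e$, a box of side $O(s)$ in at most $e$ coordinates contains $O(1)$ codewords.

**Lemma II.6.** *Let $\mathcal C$ be a perfect code.*

1. *If $\mathbf c\in\mathcal C$ and $|b|\le3s$, then the codeword covering $\mathbf c+b\mathbf e_j$ agrees with $\mathbf c$ modulo $q$ in coordinate $j$. In particular, $\mathbf c+b\mathbf e_j\notin\mathcal C$ unless $q\mid b$.*
2. *Let $\mathcal E=\big([-3s,3s]\cup2[-2s,2s]\big)\setminus q\mathbb Z$. For every $\mathbf y$, at most $2e$ indices $j$ satisfy $\mathbf y+b\mathbf e_j\in\mathcal C$ for some $b\in\mathcal E$.*

*Proof.* For (1), we may assume that $\mathbf c=\mathbf 0$ and $b>s$. Let $\mathbf c'$ cover $(s+1)\mathbf e_j$, so that $1\le c'_j\le q$. If $c'_j<q$, then $d_s(\mathbf c',\mathbf 0)\le e+2\le2e$, which is impossible. Thus $c'_j=q$, and $\mathbf c'$ has at most $e-1$ other nonzero entries. It therefore covers $b\mathbf e_j$.

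For (2), if $|b|\le3s$, then by (1) the codeword covering $\mathbf y$ differs from $\mathbf y$ in coordinate $j$. This allows at most $e$ indices. For even $b$, apply the same argument to $(\mathcal C-\mathbf y)/2$. ∎

We identify a finite subset of $\mathbb Z^n$ with the Laurent polynomial $\sum z^{\mathbf v}$, summed over its elements. Then $S_j$ is the elementary symmetric polynomial $\sigma_j(x_1,\dots,x_n)$, where
$$x_i=\sum_{a\in[-s,s]^*}z_i^a.$$
For $F=\sum F_{\mathbf v}z^{\mathbf v}$, define
$$\mathcal C[F]=\sum_{\mathbf c\in\mathcal C}F_{\mathbf c},\qquad \|F\|=\sup_{\mathcal C}|\mathcal C[F]|.$$
The supremum runs over all perfect codes, so $\|z^{\mathbf w}F\|=\|F\|$. The tiling property says that
$$\mathcal C[FV]=F(\mathbf 1).\tag{1}$$

A random subset of $\mathbb Z^n$ is *stationary* if its law is invariant under translations. We write $z^k=(z_1^k,\dots,z_n^k)$.

**Lemma II.7.** *If a perfect code exists, then there are a stationary random perfect code $\mathcal C$ and a probability measure $\mu$ on the torus $|z_1|=\dots=|z_n|=1$ such that*
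$$\int z^{\mathbf v}\,d\mu=\Pr(\mathbf v\in\mathcal C\mid\mathbf 0\in\mathcal C)$$
*and the following hold.*

1. *The measure $\mu$ is invariant under $z\mapsto z^k$ for every admissible $k$.*
2. *We have $V(z)=V(z^2)=0$ for $\mu$-almost every $z\ne\mathbf 1$.*
3. *The numbers $\kappa_i=\Pr(q\mathbf e_i\notin\mathcal C\mid\mathbf 0\in\mathcal C)$ have average $\kappa>0$.*
4. *For every $F$, we have $\left|\int(1-z_i^{\pm q})F\,d\mu\right|\le2\kappa_i\|F\|$.*

*Proof.* The perfect codes form a compact, translation-invariant subset of $\{0,1\}^{\mathbb Z^n}$. Its stationary laws form a nonempty compact convex set. The maps $\mathcal C\mapsto\mathcal C/k$ induce commuting continuous affine maps of this set. Choose a common fixed point, which exists by the Markov–Kakutani theorem.

By (1), $\Pr(\mathbf 0\in\mathcal C)=1/|V|$. The function $\mathbf v\mapsto\Pr(\mathbf 0,\mathbf v\in\mathcal C)$ is positive definite, so $\mu$ exists by Bochner's theorem. Part 1 follows from the choice of the law.

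By the tiling property for $V$ and for $2V$, all Fourier coefficients of $V(z)\mu$ and $V(z^2)\mu$ equal $1$. Both are therefore the point mass at $\mathbf 1$, which proves part 2.

If $\kappa=0$, then $\mathcal C$ is almost surely invariant under $q\mathbb Z^n$. Its reduction modulo $q$ then contradicts Theorem II.4.

Finally,
$$\int(1-z_i^{\pm q})F\,d\mu=|V|\;\mathbb E\big[(1_{\mathbf 0\in\mathcal C}-1_{\mp q\mathbf e_i\in\mathcal C})\,\mathcal C[F]\big],$$
and the two indicators differ with probability $2\kappa_i/|V|$. ∎

We call $\kappa$ the *defect*. We have no quantitative lower bound for it, so all errors below must be measured relative to $\kappa$.

## III. Necessary Conditions on the Length of Perfect Codes

This section proves Theorem I.2 in three steps.

1. **Counting.** When $n/s\to\infty$, the equations $V(z)=V(z^2)=0$ place two random variables on the zeros of a Hermite polynomial. Counting codewords determines nearly all of their joint moments.
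2. **Positivity.** These moments give a negative probability unless the code is nearly periodic.
3. **Rigidity.** A nearly periodic code cannot have positive defect, because the Hermite zeros are simple.

Suppose that the theorem fails for some $e$. Then there is a sequence of perfect codes with this radius, with $e\ge e_0(s)$ and $n/s\to\infty$. We may assume that $s$ is constant, or that $s\to\infty$ with constant parity. Asymptotic notation in this section refers to this sequence.

Take $\mu$ from Lemma II.7. Put $L=2sn$, and define the real functions
$$u_i=x_i(z)/\sqrt L,\qquad u_i'=x_i(z^2)/\sqrt L,\qquad d_i=u_i'-u_i.$$
We have $|u_i|,|u_i'|\le\eta$, where $\eta=\sqrt{2s/n}\to0$. Since $q$ is odd, $d_i$ vanishes whenever $z_i^q=1$. Set
$$X=\sum u_i,\quad Y=\sum u_i',\quad p_k=\sum u_i^k,\quad p_k'=\sum u_i'^{\,k},\quad p_{1,1}=\sum u_iu_i',$$
$$D=Y-X,\qquad \Sigma=\sum d_i^2=p_2+p_2'-2p_{1,1}.$$

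In $x_i(z)x_i(z^2)$, the constant term is $2\lfloor s/2\rfloor$ and the coefficient of $z_i^{\pm q}$ is $\lceil s/2\rceil$. The part of $p_{1,1}$ with exponents divisible by $q$ is therefore
$$\rho=\rho_0+(1-\rho_0)\omega,\qquad\text{where}\quad \rho_0=\frac{\lfloor s/2\rfloor}{s},\quad \omega=\frac1{2n}\sum_i(z_i^q+z_i^{-q}).$$
The measure $\nu=(1-\omega)\mu/\kappa$ is a probability measure with no mass at $\mathbf 1$. By Lemma II.7(4),
$$\Big|\int F\,d\nu\Big|\le2\|F\|.\tag{2}$$

### A. Codewords in the Two Tilings

**Lemma III.1.** *The following estimates hold.*

1. *$\int(p_2+p_2')^e\,d\nu=O(1)$.*
2. *$\int G^2\,d\nu\to0$ for $G=p_2-1$, $\ p_2'-1$ and $p_{1,1}-\rho$.*
3. *$\int G^2\,d\mu=o(\kappa)$ for $G=\Sigma-2(1-\rho)$ and for $G=p_k'-p_k$ with $2\le k\le e$.*
4. *$\int D^2(p_2-1)^2\,d\mu=o(\kappa)$.*

*Proof.* Call a Laurent polynomial in one variable *mild* if its exponents are $O(s)$ and its coefficients are $O(1/n)$. Since $s=o(n)$, a bounded product of mild polynomials in the same variable is mild. By Lemma II.5, a product of mild polynomials in $k\le e$ distinct variables has norm $O(n^{-k})$. As $u_i^2+u_i'^2$ is mild, expanding the power and applying (2) proves part 1.

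Let $G=\sum_j\psi(z_j)$ be one of the three functions in part 2, or one of $p_k,p_k'$ with $3\le k\le e$. We claim that, for mild $\phi$ and uniformly in $i$,
$$\|\phi(z_i)G\|=o(1/n).\tag{3}$$
The term $j=i$ has norm $O(s/n^2)$, and every other term has norm $O(1/n^2)$. For the first three functions, the exponents of $\psi$ lie in $\mathcal E$. Apply Lemma II.6(2) at $a\mathbf e_i$ for each exponent $a$ of $\phi$. It shows that only $O(s)$ indices $j$ contribute for any given code. For the remaining functions, $\psi/\eta$ is mild, so the total is $O(\eta/n)$. This proves (3), and summing over $i$ gives part 2.

Each function $G=\sum_i\phi(z_i)$ in part 3 is a linear combination of those just considered, and its $\phi$ vanishes at all $q$-th roots of unity. Thus $\phi=(1-z^q)\phi_1$ with $\phi_1$ mild. Lemma II.7(4) and (3) give
$$\int G^2\,d\mu\le\sum_i2\kappa_i\|\phi_1(z_i)G\|=o(\kappa).$$

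Part 4 is a similar count, given in Appendix A. ∎

Define $F_{j,k}$ by
$$\prod_i(1+au_i+bu_i')=\sum_{j,k}F_{j,k}\,a^jb^k.$$

**Lemma III.2.** *If $j\le e-1$, $k\le e-2$ and $(j,k)\ne(0,0)$, then $\int z^{\mathbf w}F_{j,k}\,d\nu\to0$ uniformly in $\mathbf w\in\mathbb Z^n$.*

*Proof.* The number $L^{(j+k)/2}\mathcal C[F_{j,k}]$ counts the pairs $(\mathbf a,\mathbf b)\in S_j\times S_k$ with disjoint supports and $\mathbf a+2\mathbf b\in\mathcal C$. Since both $V$ and $2V$ tile by $\mathcal C$, each of $\mathbf a,\mathbf b$ determines the other. Hence $\|F_{j,k}\|\le L^{-|j-k|/2}$. By (2), it remains to treat $1\le j=k\le e-2$.

*Case 1: $s\to\infty$.* Prescribe the support of $\mathbf b$, the sign of its first nonzero entry, and all its other entries. Two pairs with these data give codewords at distance at most $2j+2\le2e$, so the pairs coincide. There are therefore at most $|S_j|/s$ pairs, and $\|F_{j,j}\|\le1/s$.

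*Case 2: $s$ is constant.* We have $1-\omega=\frac1{2n}\sum_i|1-z_i^q|^2$. Moreover,
$$\int|1-z_i^q|^2z^{\mathbf v}\,d\mu=|V|\;\mathbb E[f_i(\mathbf 0)f_i(\mathbf v)],\qquad f_i=1_{\mathcal C}-1_{\mathcal C+q\mathbf e_i}.$$
The sets $\{f_i=1\}$ and $\{f_i=-1\}$ are subsets of perfect codes, and each contains a given point with probability $\alpha=\kappa_i/|V|$. Let $\mathcal A$ and $\mathcal A'$ be translates of either set. It suffices to prove that
$$\mathcal N:=\sum_{(\mathbf a,\mathbf b)}\Pr(\mathbf 0\in\mathcal A,\ \mathbf a+2\mathbf b\in\mathcal A')=O(\alpha n^{j-1/2}),\tag{4}$$
where $\mathbf a,\mathbf b\in S_j$ have disjoint supports.

Let $R$ count the pairs $(\mathbf a,\mathbf b)\in S_1\times S_j$ with disjoint supports and $\mathbf a+2\mathbf b\in\mathcal A'$. Split off one entry of $\mathbf a$ in (4) and translate by the rest. This gives
$$\mathcal N\le\mathbb E\big[|\mathcal A\cap S_{j-1}|\,R\big].$$
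The first factor is $0$ or $1$ and has mean $O(\alpha n^{j-1})$.

By Lemma II.5, only $O(1)$ of the pairs counted by $R$ have $j-1$ prescribed nonzero entries of $\mathbf b$. Hence $R^2\le O(R)+R_2$, where $R_2$ counts the choices of two pairs $(\mathbf a,\mathbf b),(\mathbf a',\mathbf b')$ for which the supports of $\mathbf b$ and $\mathbf b'$ share $t\le j-2$ positions. It follows that $R\le O(1)+\sqrt{R_2}$.

By stationarity, $\mathbb ER_2$ is at most $\alpha$ times the largest number of such quadruples for which
$$\mathbf a'-\mathbf a+2(\mathbf b'-\mathbf b)$$
lies in one perfect code. Choose $\mathbf a$, $\mathbf a'$, and the $t$ common positions with their entries. Then choose all but $\min(e,2j-2t)$ of the other nonzero entries of $\mathbf b$ and $\mathbf b'$. The unchosen entries contribute a vector of $2V$, which is now determined and can be split between $\mathbf b$ and $\mathbf b'$ in $O(1)$ ways. The count is
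$$O\big(n^{2+t+\max(0,\,2j-2t-e)}\big)=O(n^j),$$
because $t\le j-2$ and $j\le e-2$. Thus $\mathbb ER_2=O(\alpha n^j)$, and the Cauchy–Schwarz inequality gives (4). ∎

### B. Distributions on Hermite Zeros

Let $h_j$ be the orthonormal Hermite polynomials, defined by
$$\sum_jh_j(x)\frac{a^j}{\sqrt{j!}}=\exp(ax-a^2/2).$$
The standard facts about them used below can be found in [16].

| $s$ | $e_0(s)$ | $\rho_*$ | $\tau$ | $\lambda$ | $\delta$ | Lower bound for $c$ |
|---|---|---|---|---|---|---|
| even | $60$ | $1/4$ | $1.8$ | $1.43$ | $10^{-3}$ | $0.30$ |
| odd, $\ne5$ | $200$ | $1/7$ | $1.92$ | $1.75$ | $10^{-3}$ | $0.073$ |
| $5$ | $2000$ | $1/10$ | $1.98$ | $1.9465$ | $10^{-4}$ | $0.0098$ |

*Table I. Thresholds, and the constants used in the proof of Lemma III.3.*

**Lemma III.3.** *Fix a row of Table I, and let $e\ge e_0(s)$ and $\rho_*\le\varrho<1$. There are no random variables $X,Y$, taking values in the zeros of $h_e$, such that*
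$$\mathbb E[h_j(X)h_k(Y)]=\varrho^j\,1_{j=k}\qquad(0\le j\le e-1,\ 0\le k\le e-2).$$

*Proof.* For zeros $x,y$ of $h_e$, put $a_j=h_j(x)h_j(y)$. Mehler's formula reads
$$K_r(x,y):=\sum_{j\ge0}a_jr^j=\frac1{\sqrt{1-r^2}}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}.$$
This function is annihilated by
$$\mathcal L=(1-r^2)^2\partial_r-r(1-r^2)-(x-ry)(y-rx).$$

Let $k_r=\sum_{j<e}a_jr^j$. We have $a_e=0$, and the three-term recurrence gives
$$(e+1)a_{e+1}=ea_{e-1},\qquad (e-1)a_{e-2}=xy\,a_{e-1}.$$
The polynomial $\mathcal Lk_r=-\mathcal L(K_r-k_r)$ has degree at most $e+2$ and lowest term $-ea_{e-1}r^e$. Direct expansion shows that its coefficients at $r^{e+1}$ and $r^{e+2}$ are $0$ and $ea_{e-1}$. So $\mathcal Lk_r=-ea_{e-1}r^e(1-r^2)$. Solving this equation gives
$$k_\varrho=K_\varrho-ea_{e-1}J(y),\qquad J(y)=\int_0^\varrho\frac{r^e}{1-r^2}\,\frac{K_\varrho(x,y)}{K_r(x,y)}\,dr.\tag{5}$$

The Gauss quadrature weights are $w(y)=1/(e\,h_{e-1}(y)^2)$. Gauss quadrature underestimates the Gaussian integral of $\xi\mapsto\exp(y\xi)$, whose derivative of order $2e$ is nonnegative. Hence $w(y)\le\exp(-y^2/2)$, and
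$$e|a_{e-1}|\ge\exp\big((x^2+y^2)/4\big).\tag{6}$$

Next we locate the extreme zeros. The function $\psi(y)=h_e(y)\exp(-y^2/4)$ satisfies
$$\psi''+\big(e+\tfrac12-\tfrac14y^2\big)\psi=0.$$
By Sturm's comparison theorem, consecutive zeros are at least $\pi/\sqrt{e+1/2}$ apart. Also, every open interval of length $2\pi/\sqrt{e(4-\tau^2)}$ within $|y|\le\tau\sqrt e$ contains a zero. The third largest zero is therefore at least
$$\Big(\tau-\frac{6\pi}{e\sqrt{4-\tau^2}}\Big)\sqrt e\ \ge\ \lambda\sqrt e.$$

Now suppose that $X,Y$ exist, and let $x$ be the largest zero. The polynomials $h_0,\dots,h_{e-1}$ form an orthonormal basis for the weights $w$. By the moment conditions and (5), there is a number $\Delta$ such that, for every zero $y$,
$$0\le\frac{\Pr(X=x,Y=y)}{w(x)w(y)}=K_\varrho(x,y)+ea_{e-1}\big(\Delta-J(y)\big).\tag{7}$$
The sign of $a_{e-1}$ alternates with $y$. Among the three smallest zeros, choose consecutive ones $y<y'$ at which this sign is negative and positive, respectively. Then $x,|y|,|y'|\ge\lambda\sqrt e$ and $x(y'-y)\ge\pi$. Eliminating $\Delta$ from (7) and using (6), we obtain
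$$J(y')-J(y)\le\big(K_\varrho(x,y)+K_\varrho(x,y')\big)\exp(-\lambda^2e/2).\tag{8}$$

For $\xi\le0$ we have $\partial_r\partial_\xi\ln K_r(x,\xi)\ge x$. Hence, for $0\le r\le\varrho$,
$$\frac{K_\varrho(x,y)}{K_r(x,y)}\le\exp\big(-\pi(\varrho-r)\big)\frac{K_\varrho(x,y')}{K_r(x,y')}.$$
In particular, $K_\varrho(x,y)\le K_\varrho(x,y')$. We also have
$$1/K_r(x,y')\ge\sqrt{1-r^2}\,\exp\big(\lambda^2er/(1-r)\big).$$
Dividing (8) by $K_\varrho(x,y')$ therefore gives
$$\int_0^\varrho r^e\exp\Big(\lambda^2e\,\frac{1+r}{2(1-r)}\Big)\Big(1-\exp\big(-\pi(\varrho-r)\big)\Big)\,dr\le2.$$
Put $r_0=\rho_*-2\delta$, and restrict the integral to $r_0\le r\le r_0+\delta$. There the last factor is at least $2\delta$. We conclude that
$$ec\le2\ln(1/\delta),\qquad\text{where}\quad c=\ln r_0+\lambda^2\frac{1+r_0}{2(1-r_0)}.$$
In the three rows of Table I, the left side is at least $18$, $14.6$ and $19.6$. The right side is less than $13.9$, $13.9$ and $18.5$. This is a contradiction. ∎

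### C. Nearly Periodic Codes

**Proposition III.4.** *We have $\int(1-\omega)^2\,d\mu=o(\kappa)$.*

*Proof.* By Lemma II.7(2), almost every $z\ne\mathbf 1$ satisfies
$$\sum_{j=0}^eL^{-(e-j)/2}\sigma_j(u)=0,\qquad \sum_{j=0}^eL^{-(e-j)/2}\sigma_j(u')=0.\tag{9}$$
By Newton's identities, the first equation is a polynomial equation for $X$, with coefficients depending on $p_2,\dots,p_e$ and $L^{-1/2}$. Its leading coefficient is $1/e!$, and the coefficient of $X^{e-k}$ is $O((1+p_2)^{k/2})$. Thus $X^2=O(1+p_2)$, and likewise $Y^2=O(1+p_2')$.

By Lemma III.1(1), the laws of $(X,Y,\omega)$ under $\nu$ are tight. Consider any subsequential limit. All mixed power sums of $u,u'$ of degree at least three are $O(\eta(p_2+p_2'))$, so they tend to zero in probability. Together with Lemma III.1(2) and (9), this shows that $h_e(X)=h_e(Y)=0$ in the limit. It also shows that the generating function of the $F_{j,k}$ converges, coefficient by coefficient, to
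$$\exp\big(aX+bY-\tfrac12a^2-\tfrac12b^2-ab\rho\big).\tag{10}$$

For $j+k<2e$, the functions $F_{j,k}=O((1+p_2+p_2')^{(j+k)/2})$ are uniformly integrable. Each power of $\rho$ is a convex combination of monomials $z^{\mathbf w}$. So, for $j,k$ as in Lemma III.2, the coefficient of $a^jb^k$ in (10) is orthogonal to all powers of the bounded variable $\rho$. Its conditional mean given $\rho$ is therefore zero. Multiplying (10) by $\exp(ab\rho)$ gives
$$\mathbb E[h_j(X)h_k(Y)\mid\rho]=\rho^j\,1_{j=k}\qquad(j\le e-1,\ k\le e-2).$$
By Lemma III.3, the event $\rho_*\le\rho<1$ has probability zero in the limit.

Put $m=4$ if $s=3$, and $m=2$ otherwise. Then $\ell=\operatorname{lcm}(1,\dots,m)$ is admissible. At $\omega=-1/m$, the value of $\rho$ is $1/4$ for even $s$, $1/6$ for $s=3$, $1/10$ for $s=5$, and at least $1/7$ for odd $s\ge7$. So no limit law gives mass to $-1/m\le\omega<1$. Since $\nu=(1-\omega)\mu/\kappa$, it follows that
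$$\mu(-1/m\le\omega\le1-\epsilon)=o(\kappa)\qquad\text{for every }\epsilon>0.\tag{11}$$

It remains to remove the lower limit $-1/m$. The Fejér kernel
$$1+2\sum_{k=1}^m\Big(1-\frac k{m+1}\Big)\cos k\varphi$$
is nonnegative. Hence, for every $z$, some $k\le m$ has $\omega(z^k)\ge-1/m$. Also, $1-\omega(z^\ell)\le\ell^2(1-\omega(z^k))$, because $k\mid\ell$. By Lemma II.7(1) and (11),
$$\mu(\omega\le1-\epsilon)=\mu\big(\omega(z^\ell)\le1-\epsilon\big)\le m\,\mu\big(-1/m\le\omega\le1-\epsilon/\ell^2\big)=o(\kappa).$$
Therefore $\int(1-\omega)^2d\mu\le\epsilon\kappa+o(\kappa)$ for every $\epsilon>0$. ∎

*Proof of Theorem I.2.* We estimate $\int D^2\,d\mu$ in two ways.

Proposition II.2 gives $\int\sigma_2(d)\,d\mu=\int\sigma_4(d)\,d\mu=0$. By Lemmas II.6(1) and II.7(1), the functions $p_2-1$, $p_2'-1$ and $p_{1,1}-\rho$ have $\mu$-mean zero. Consequently,
$$\int D^2\,d\mu=\int\Sigma\,d\mu=2(1-\rho_0)\kappa\ge\kappa.\tag{12}$$

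On the other hand, Proposition III.4 and Lemma III.1(3) give $\int\Sigma^2\,d\mu=o(\kappa)$. Consider Newton's identity
$$24\sigma_4(d)=D^4-6D^2\Sigma+3\Sigma^2+8D\sum d_i^3-6\sum d_i^4.$$
Since $|\sum d_i^k|\le\Sigma^{k/2}$ for $k\ge2$, it implies $D^4\le48\sigma_4(d)+O(\Sigma^2)$. Hence
$$\int D^4\,d\mu=o(\kappa).\tag{13}$$

At the parameter value $(p_2,p_3,\dots,p_e,L^{-1/2})=(1,0,\dots,0)$, the first equation of (9) becomes $h_e(X)=0$. Its roots are simple. Near this value, the roots are therefore given by $e$ smooth functions of the parameters that stay a fixed distance apart.

So there is a fixed $\epsilon>0$ such that, far enough along the sequence, $X$ and $Y$ belong to the same branch whenever $|p_2-1|$, $|p_2'-p_2|$ and $|D|$ are all at most $\epsilon$. In that case $|D|=O(\sum_{k=2}^e|p_k'-p_k|)$. In every case, including $z=\mathbf 1$ where $D=0$, we obtain
$$D^2=O\Big(D^4+D^2(p_2-1)^2+\sum_{k=2}^e(p_k'-p_k)^2\Big)\qquad\mu\text{-almost everywhere}.$$
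By (13) and Lemma III.1, the right side has integral $o(\kappa)$. This contradicts (12), since $\kappa>0$. ∎

## IV. Extension to Growing Radius and Finiteness

Theorem I.2 treats one radius at a time. Theorem I.3 follows immediately from it and the next statement.

**Proposition IV.1.** *For each $s\ge2$, the radii of perfect codes with $e<n$ are bounded.*

We first remove the upper range left by Theorem I.1 for $s=2$.

**Lemma IV.2.** *If $s\ge2$ and $e<n$, then a perfect code satisfies $e\le(2n-1)/3$.*

The proof is in Appendix B. Now fix $s\ge2$, and suppose that there is a sequence of perfect codes with $e<n$ and $e\to\infty$. Theorem I.1 and Lemma IV.2 give $e=o(n)$. In this section, implied constants may depend on $s$.

Let $V_i$ be the ball of radius $e-1$ in the coordinates other than $i$. Then
$$\theta:=\frac{|V_i|}{|V|}\sim\frac e{2sn}.$$
For $i\ne j$, let $B_k$ be the ball of radius $k$ in the other $n-2$ coordinates, and put $W=B_{e-1}^2-B_eB_{e-2}$. From $V=B_e+(x_i+x_j)B_{e-1}+x_ix_jB_{e-2}$ we get
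$$V_iV_j=VB_{e-2}+W.\tag{14}$$
The next two estimates are uniform in the code and in the indices. They are proved in Appendices C and D.

**Lemma IV.3.** *Let $\mathcal D$ be a perfect code containing $\mathbf 0$, and let $a,b\in[-2s,2s]^*$. Then*
$$0\le\mathcal D[z_i^az_j^bW]\le(\beta+o(1))\frac{|V_i|}{2sn},$$
*where $\beta=1$ if $|a|\le s$, and $\beta=2$ otherwise.*

**Lemma IV.4.** *For every perfect code $\mathcal D$, there are only $o(|V_i|)$ pairs of distinct vectors $\mathbf v,\mathbf v'\in V_i$ with $\mathbf v'-\mathbf v\in\mathcal D$.*

*Proof of Proposition IV.1.* Let $\mathcal C$ be the random code of Lemma II.7. Let $\mathbf b$ be its unique codeword in $V$, and put $\mathcal C_0=\mathcal C-\mathbf b$. By stationarity, $\mathbf b$ is uniform on $V$ and independent of $\mathcal C_0$. Let $\chi$ be the indicator of $\operatorname{wt}(\mathbf b)=e$, so that $\Pr(\chi=0)=o(1)$.

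*Step 1: a congruence.* Put $P_i=1+x_i$ and
$$\zeta_i=P_i^2-qP_i=\sum_a\zeta(a)z_i^a.$$
Here $\zeta(a)=-|a|$ for $|a|\le s$, and $\zeta(a)=q-|a|$ for $s<|a|\le2s$. Define
$$Z_i=\mathcal C[\zeta_iV_i],\qquad Z=\sum_iZ_i.$$
Since $\zeta_i(\mathbf 1)=0$, equation (1) gives $\mathbb E[Z\mid\mathcal C_0]=0$.

Expanding the products gives
$$S_1V=(e+1)S_{e+1}+\sum_ix_iP_iV_i,\qquad \sum_iP_iV_i=nV-(n-e)S_e.$$
Substitute $x_iP_i=\zeta_i+2sP_i$ and apply (1). The result is
$$Z\equiv2s(n-e)\chi\pmod{e+1}.\tag{15}$$

*Step 2: two moments.* For $a\in[-2s,2s]^*$, put $\bar a=a-q\operatorname{sgn}a$. Let $I_{i,a}$ indicate that $a\mathbf e_i+V_i$ contains a codeword $\mathbf c$ with $\mathbf c+(\bar a-a)\mathbf e_i\notin\mathcal C$. Since $\zeta(\bar a)=-\zeta(a)$, the other codewords counted by $Z_i$ cancel in pairs. Hence
$$Z_i=\sum_a\zeta(a)I_{i,a},\qquad \mathbb EI_{i,a}=\kappa_i\theta.$$

Given $I_{i,a}=1$, write $\mathbf c=a\mathbf e_i+\mathbf v$ and $\mathcal D=\mathcal C-\mathbf c$. Then $\mathbf v$ is uniform on $V_i$ and independent of $\mathcal D$. For $j\ne i$, equations (1) and (14) show that the conditional mean of $Z_j$ given $\mathcal D$ is
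$$\frac{\mathcal D[z_i^{-a}\zeta_jV_iV_j]}{|V_i|}=\frac{\mathcal D[z_i^{-a}\zeta_jW]}{|V_i|}.\tag{16}$$
By Lemma IV.3, this is $O(1/n)$. As $Z_i=O(1)$, we obtain $\mathbb E[I_{i,a}Z]=O(\kappa_i\theta)$. Summing gives
$$\mathbb EZ^2=O(e\kappa).\tag{17}$$

Now let $|a|=s$. The positive coefficients of $\zeta_j$ sum to $s(s+1)$, so (16) is at most $(s+1+o(1))/(2n)$.

For the term $j=i$, suppose that also $I_{i,b}=1$ for some $b\ne a$. Then $(b-a)\mathbf e_i+\mathbf v'-\mathbf v\in\mathcal D$ for some $\mathbf v'\in V_i$. If $\mathbf v'=\mathbf v$, then Lemma II.6(1) forces $b=\bar a$, contrary to $I_{i,a}=1$. By Lemma IV.4, applied to a translate of $\mathcal D$, the case $\mathbf v'\ne\mathbf v$ has conditional probability $o(1)$. So the conditional mean of $Z_i$ is $-s+o(1)$.

With $N=\sum_i(I_{i,s}+I_{i,-s})$, these estimates give
$$\mathbb E[NZ]\le2n\kappa\theta\Big(-s+\frac{s+1}2+o(1)\Big)=-\Big(\frac{s-1}{2s}-o(1)\Big)e\kappa.\tag{18}$$

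*Step 3: the contradiction.* Put $\Psi=N-\mathbb E[N\mid\mathcal C_0]$. By Step 1, $\mathbb E[\Psi Z]=\mathbb E[NZ]$. We claim that
$$\mathbb E\Psi^2=O(e\kappa),\qquad \mathbb E\Psi^4=O(e^2\kappa).\tag{19}$$

Fix $\mathcal C_0$, and let $\gamma$ be the fraction of the $2n$ vectors $\pm q\mathbf e_i$ that are missing from it. Thus $\mathbb E\gamma=\kappa$. Given the support of $\mathbf b$, the variable $N$ is a sum of independent indicators, one for each $i$ in the support. Their probabilities $\pi_i$ depend only on $\mathcal C_0$, and the average of $\pi_1,\dots,\pi_n$ is $\gamma/s$.

Let $M$ be the sum of the $\pi_i$ over the support, and let $w=\operatorname{wt}(\mathbf b)$. Then
$$\Psi=(N-M)+(M-w\gamma/s)+(w-\mathbb Ew)\gamma/s.$$
Each summand has second moment $O(e\gamma)$ and fourth moment $O(e^2\gamma)$. For the first, use independence. For the second, use Hoeffding's theorem that sampling with replacement can only increase the mean of a convex function of the sample sum [17, Theorem 4]. For the third, note that $e-w$ has geometrically decreasing tails. This proves (19).

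Let $r$ be a residue of $2s(n-e)$ modulo $e+1$ of least absolute value, and put $Z'=Z-r\chi$. By (15), $Z'$ is a multiple of $e+1$ and $|r\chi|\le|Z|$. Thus (17) gives $r^2=O(e\kappa)$ and
$$\mathbb E|Z'|^{4/3}\le e^{-2/3}\,\mathbb EZ'^2=O(e^{1/3}\kappa).$$
By Hölder's inequality, (19), and $\mathbb E\Psi=0$,
$$|\mathbb E[\Psi Z']|=O(e^{3/4}\kappa),\qquad |\mathbb E[\Psi r\chi]|=|r\,\mathbb E[\Psi(1-\chi)]|=o(e\kappa).$$
Hence $\mathbb E[NZ]=o(e\kappa)$. This contradicts (18), because $s\ge2$ and $\kappa>0$. ∎

## V. Conclusion

For each magnitude $s\ge2$, only finitely many parameter pairs with $e_0(s)\le e<n$ admit a perfect code, where $e_0(s)\le2000$. For each fixed radius in this range, the length is at most a constant multiple of $s$. The main obstruction comes from the fact that one code must tile with both the ball and its dilate by $2$.

These results fall short of a full classification. They do not cover $s=1$ or radii below $e_0(s)$, and they do not exclude lengths $n\le C_es$. It remains to decide whether one absolute constant bounds the radius for all magnitudes and all lengths $n>e$.

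## References

[1] Y. Cassuto, M. Schwartz, V. Bohossian, and J. Bruck, "Codes for asymmetric limited-magnitude errors with application to multilevel flash memories," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] S. Stein and S. Szabó, *Algebra and Tiling*. Mathematical Association of America, 1994.

[3] H. Wei and M. Schwartz, "On tilings of asymmetric limited-magnitude balls," *European J. Combin.*, vol. 100, 2022.

[4] T. Zhang, Y. Lian, and G. Ge, "On lattice tilings of $\mathbb Z^n$ by limited magnitude error balls $\mathcal B(n,2,1,1)$," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[5] A. Xiao, "On lattice tilings by symmetric limited magnitude error balls: Q-polynomials and ideal characterization," arXiv:2611.02394, 2026.

[6] Z. Guan and H. Wei, "Elias-type bounds for codes in the symmetric limited-magnitude error channel," arXiv preprint, Jan. 2026.

[7] R. Tijdeman, "Decomposition of the integers as a direct sum of two subsets," in *Number Theory (Paris, 1992–1993)*. Cambridge Univ. Press, 1995.

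[8] P. Horak and D. Kim, "50 years of the Golomb–Welch conjecture," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[10] E. Bannai, "On perfect codes in the Hamming schemes $H(n,q)$ with $q$ arbitrary," *J. Combin. Theory Ser. A*, vol. 23, 1977.

[11] M. R. Best, "Perfect codes hardly exist," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[12] H. O. Lancaster, "The structure of bivariate distributions," *Ann. Math. Statist.*, vol. 29, 1958.

[13] B. Chen, J. Huang, and G. Luo, "The Golomb–Welch conjecture for arbitrary centre sets," arXiv:2610.34291, 2026.

[14] Y. Hong, "On the nonexistence of unknown perfect 6- and 8-codes in Hamming schemes $H(n,q)$ with $q$ arbitrary," *Osaka J. Math.*, vol. 21, 1984.

[15] M. A. Bennett, "Perfect 2-codes over arbitrary alphabets," arXiv:2607.27555, 2026.

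[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix: Omitted Proofs

### A. Proof of Lemma III.1(4)

Write $d_i=(1-z_i^q)g(z_i)$, where $g$ has exponents $O(s)$ and coefficients $O(L^{-1/2})$. Expand
$$F_i=g(z_i)\,D\,(p_2-1)^2=\sum_{j,k,l}g(z_i)\,d_j\,(u_k^2-1/n)(u_l^2-1/n).$$
The last three factors have exponents in $[-2s,2s]^*$. Their coefficients are $O(L^{-1/2})$, $O(1/n)$ and $O(1/n)$, respectively.

At most one value other than $i$ is repeated in $(i,j,k,l)$. Group the terms by their pattern of equal indices, and by this repeated value if there is one. Within a group, each monomial comes from $O(1)$ triples $(j,k,l)$. By Lemma II.5, only $O(1)$ of the group's exponent vectors are codewords of any given perfect code.

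If $(i,j,k,l)$ takes $t$ distinct values, the coefficients are $O(s^{4-t}/(Ln^2))$. There are $O(1)$ groups with no repeated value other than $i$. There are $O(n)$ other groups, and they have $t\ge2$. Therefore
$$\|F_i\|=O\Big(\frac{s^3+ns^2}{Ln^2}\Big)=O(s/n^2).$$
By Lemma II.7(4), $\int D^2(p_2-1)^2\,d\mu\le\sum_i2\kappa_i\|F_i\|=O(\kappa s/n)$. ∎

### B. Proof of Lemma IV.2

Assume that $\mathbf 0\in\mathcal C$. Let $\mathbf y\in[1,s]^{e+1}\times\{0\}^{n-e-1}$ be covered by $\mathbf y-\mathbf b$, with $\mathbf b\in V$. Then
$$2e+1\le d_s(\mathbf y-\mathbf b,\mathbf 0)\le\operatorname{wt}(\mathbf y)+\operatorname{wt}(\mathbf b)\le2e+1.$$
Equality forces $\operatorname{wt}(\mathbf b)=e$, and $b_j\le0$ for $j\le e+1$.

Take $\mathbf y=(1,\dots,1,0,\dots,0)$, and choose $j\le e+1$ with $b_j=0$. Apply the same argument to $\mathbf y+\mathbf e_j$, obtaining $\mathbf b'$. The two covering codewords differ by $\mathbf e_j+\mathbf b-\mathbf b'$, whose $j$-th entry is positive.

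If $\mathbf b$ and $\mathbf b'$ were both nonzero in one of the first $e+1$ coordinates, then the two entries would have the same sign. The distance between the codewords would then be at most $2e$, which is impossible. Each of $\mathbf b,\mathbf b'$ has at least $2e+1-n$ nonzero entries in these coordinates. Hence $2(2e+1-n)\le e+1$. ∎

### C. Proof of Lemma IV.3

Put $T_k=B_k-B_{k-1}$, so that $W=T_{e-1}B_{e-1}-T_eB_{e-2}$. Let $M_{t,k}$ be the sum of all monomials in the $x_l$, $l\ne i,j$, with $t$ squared factors and $k$ linear factors. Put $h=e-1-t$.

Only terms $M_{t,k}$ with $k\le2h$ occur in the two products. Their coefficients are $\binom kh$ and $\binom k{h+1}$, respectively. So $W$ has nonnegative coefficients, which proves the lower bound.

A codeword $\mathbf c$ counted by $z_i^az_j^bM_{t,k}$ satisfies
$$2e+1\le d_s(\mathbf c,\mathbf 0)\le(\beta+2)+2t+k=2e+\beta-(2h-k).$$
Hence $k=2h$, or else $\beta=2$ and $k=2h-1$. Moreover, $\mathbf c$ is nonzero in all $t+k$ coordinates involved.

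Fix $0<\epsilon<1/2$. For the contributing terms with $t<\epsilon e$, the coefficient in $W$ is at most $\beta/(h-1)$ times the coefficient in $T_eB_{e-2}$. Each translate of $T_e$ contains at most one codeword. These terms therefore contribute at most
$$\frac{\beta\,|B_{e-2}|}{(1-\epsilon)e-2}.$$

Suppose that $t\ge\epsilon e$. Erase $\min(k,e)$ of the $k$ entries of $\mathbf c$ that come from linear factors. If $k<e$, also erase $\lfloor(e-k)/2\rfloor$ of the $t$ entries that come from squared factors. The resulting vector is within distance $e$ of $\mathbf c$. Outside coordinates $i,j$, its weight is at most $\max(e-2-t,\,e/2)\le(1-\epsilon)e$. The number of such vectors is at most
$$\sum_{l\le(1-\epsilon)e}\binom nl(4s)^l\le\exp(4se)\,(n/e)^{(1-\epsilon)e}.$$
By Lemma II.5, each of them arises from at most $2^e$ codewords. Each codeword is counted at most $q^{2e}$ times, since both summands in any representation counted by $T_{e-1}B_{e-1}$ lie within its support.

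Now $|B_{e-2}|\ge(n/e)^{e-2}$ and $n/e\to\infty$. So the terms with $t\ge\epsilon e$ contribute $o(|B_{e-2}|/e)$. Finally, $|B_{e-2}|/e\sim|V_i|/(2sn)$, and $\epsilon$ is arbitrary. ∎

### D. Proof of Lemma IV.4

Here let $T_k$ denote the sphere of radius $k$ in the coordinates other than $i$. Put $K=\sum_{k\le e-2}|T_k|$, so that $K=o(|V_i|)$.

Each of $\mathbf v,\mathbf v'$ determines the other. So at most $2K$ pairs contain a vector of weight less than $e-1$. In the remaining pairs, both vectors have weight $e-1$.

Suppose that their supports differ, with $h\ge1$ positions private to each. Such pairs are counted by the terms of $T_{e-1}^2$ with $2h$ linear factors, which have coefficient $\binom{2h}h$. The same terms occur in $T_eT_{e-2}$ with coefficient $\binom{2h}{h+1}\ge\frac12\binom{2h}h$. There are thus at most $2\mathcal D[T_eT_{e-2}]\le2K$ such pairs in total.

Suppose that their supports agree. Choose $l$ with $v_l\ne v_l'$, and let $\mathbf v_0$ be $\mathbf v$ with its $l$-th entry erased. We claim that $\mathbf v_0$ determines $l$. Otherwise, another such pair $(\mathbf w,\mathbf w')$ gives the same $\mathbf v_0$ with an index $m\ne l$. Then
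$$(\mathbf v'-\mathbf v)-(\mathbf w'-\mathbf w)=(\mathbf v'+w_m\mathbf e_m)-(\mathbf w'+v_l\mathbf e_l)\in V-V.$$
So the two codewords on the left are equal. This is impossible, because exactly one of them is nonzero in coordinate $l$. Hence there are at most $2sK$ pairs with equal supports, and $O(K)$ pairs in all. ∎
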